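# Streaming constrained logistic regression with online standardized data: the optimal rate under drifting means and variances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Online standardization allows a logistic regression to be fitted to a data stream whose covariates have time-varying means and variances. The available convergence result assumes that these moments are bounded and estimated with summable weighted errors, and it gives no rate. We determine how much drift can be tolerated. If the standardization moves by at most $\delta$ per observation, the minimax error on the coefficients after $N$ observations is of exact order $N^{-1/2}+\delta^2$, although the current means cannot be estimated more accurately than $\delta^{1/3}$. This rate is attained by a one-pass projected stochastic gradient procedure that does not know $\delta$. For arbitrary drift, including jumps of any size at unknown times, the same procedure is optimal up to logarithmic factors, and it converges almost surely whenever the increments tend to zero in Cesàro mean. Below the threshold $\delta=N^{-1/4}$, an averaged process is first-order equivalent to the offline fit on data without drift.

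**KEYWORDS**

Data stream; Drift; Logistic regression; Minimax rate; Online standardization; Stochastic approximation

## 1. Introduction

### 1.1. Background

The covariates of a data stream seldom keep the same location and scale. Sensors age, instruments are recalibrated and units change. A regression model written in terms of standardized covariates can survive such changes, but the standardization must then be learned from the stream along with the coefficients.

Stochastic gradient processes with online standardization were studied by Duarte, Monnez and Albuisson [4] for linear regression and by Lalloué, Monnez and Albuisson [7] for constrained logistic regression. One of the three motivations given in [7] is the case where *the expectations and variances of the covariates depend on time*. That article indicates sufficient conditions for convergence in this case, in terms of the errors made on the current moments. It leaves open which drifts allow convergence, at what rate, and when the drift costs nothing.

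We answer these three questions. The relevant quantity turns out to be the *quadratic variation of the drift*, and the coefficients can be estimated far more accurately than the standardization that defines them.

Subsection 1.2 states the problem and Subsection 1.3 relates it to earlier work. The processes and the theorems are given in Subsection 2.1 and discussed in Subsection 2.2. Section 3 applies them to several types of drift, and Section 4 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 1.2. Formulation of the problem

A prime denotes transposition. Products, quotients, powers and logarithms of vectors are taken componentwise.

Let $(Z_t,S_t)$, $t\ge1$, be i.i.d. copies of a random vector $(Z,S)$ in $\mathbb R^p\times\{0,1\}$ with unknown law. Each component of $Z$ has mean $0$ and variance $1$. We observe $(R_t,S_t)$, where
$$R_t=m_t+\sigma_tZ_t. \tag{1}$$
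The *drift* $(m_t,\sigma_t)\in\mathbb R^p\times(0,\infty)^p$ is an arbitrary unknown deterministic sequence. A random drift independent of the whole sequence $(Z_t,S_t)$ is covered by conditioning.

Let $z^+=(z',1)'$ and $h(u)=1/(1+e^{-u})$. Define
$$F(x)=E\big[\ln(1+e^{x'Z^+})-Sx'Z^+\big],\qquad \psi(x;z,s)=z^+\big(h(x'z^+)-s\big),$$
so that $\nabla F(x)=E[\psi(x;Z,S)]$. The target is the minimizer $\theta$ of $F$ on a convex set $K\subset\mathbb R^{p+1}$. It is the true parameter if the logistic model holds with a parameter in $K$, but we do not require the model to hold. Assume:

**(H1)** $E[\exp(\|Z\|^2/A^2)]\le2$ and $\operatorname{Cov}(Z)\succeq A^{-1}I$.

**(H2)** $K$ is compact and convex.

Unless otherwise stated, $C$ and $c$ are positive constants depending only on $(A,p,K)$. There is such a constant $\mu>0$ for which
$$\mu I\preceq\nabla^2F(x)\preceq pI\quad\text{on }K. \tag{2}$$
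Indeed, by H1 there is a radius $C$ such that $E[Z^+Z^{+\prime}1_{\|Z\|\le C}]\succeq cI$, and the derivative of $h$ is bounded below on bounded sets.

We measure the drift by
$$d_t=\min\Big\{1,\ \Big\|\frac{m_{t+1}-m_t}{\sigma_t}\Big\|_\infty+\Big\|\ln\frac{\sigma_{t+1}}{\sigma_t}\Big\|_\infty\Big\},$$
$$Q_N=\frac1N\sum_{t<N}d_t^2,\qquad J_N(\lambda)=\#\{t<N:d_t>\lambda^{-9}\}.$$
A jump of any size contributes at most $1/N$ to $Q_N$.

### 1.3. Comparison with other formulations

**A.** In [7, Subsection 2.2.E], the means and inverse standard deviations are assumed to be bounded. They must also have estimators whose errors tend to zero and are summable against the step-sizes. Monnez [10] had treated time-varying means in principal component analysis. We make none of these assumptions. On the other hand, [7] needs only fourth moments and allows an unbounded $K$.

**B.** Suppose that $d_t\le\delta$ and that $Z$ is Gaussian and independent of $S$. Adding to $(m_t)$ a triangular bump of slope $\delta$ and half-width $\delta^{-2/3}$ changes the law of the stream by a bounded Kullback–Leibler divergence. The current mean therefore cannot be estimated more accurately than $\delta^{1/3}$, the usual exponent in tracking problems [3].

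First-order orthogonal scores are usually justified by a nuisance error $o(N^{-1/4})$ [2], which here would require $\delta=o(N^{-3/4})$. We obtain the parametric rate up to $\delta=N^{-1/4}$, where the nuisance error is at least of order $N^{-1/12}$.

**C.** Higher-order bias corrections are known for panel data [1, 5] and in semiparametric estimation [9, 15]. Our gradient uses a Taylor expansion about a pilot estimate, with independent subsamples in the arguments of each derivative. We take this device from Koltchinskii and Li [6], who treat i.i.d. data.

In [1, 5], the nuisance parameter is constant within known groups. In (1), no two observations need share a standardization, and treating a window of length $\ell$ as homogeneous ignores a variation of order $\delta\ell$. The new part of our construction is an arrangement of the subsamples that leaves a drift bias $O(\delta^2)$, uniformly in the batch size and in the order of the expansion.

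**D.** For the estimation of a noise variance in the presence of a $\gamma$-Hölder mean, Wang, Brown, Cai and Levine [17] showed that the mean contributes an error of order $N^{-2\gamma}$. This is the closest precedent for our rate. Their upper bound rests on squared first differences, which are exactly unbiased when the mean is constant. The logistic score is not polynomial, and here the scales drift as well.

## 2. Approach: Definition of a stochastic gradient process

### 2.1. Definition and convergence

For $\eta=(\eta_{(1)},\eta_{(2)})\in\mathbb R^p\times\mathbb R^p$ near $0$, put
$$\rho(\eta)=\big(1+\eta_{(2)}-\eta_{(1)}^2\big)^{1/2},\qquad \zeta(u,\eta)=\frac{u-\eta_{(1)}}{\rho(\eta)}.$$
If $\eta=E[(U,U^2-1)]$, then $\zeta(U,\eta)$ is the exact standardization of $U$.

Fix integers $\lambda\ge2$, called the *level*, and $1\le L<\lambda$. Let $w=L\lambda^6$. A batch consists of $\lambda^6+w$ consecutive observations. Its gradient estimate $G(x)$ is computed in four steps.

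**(a) Pilot.** Let $\tilde m$ and $\tilde\sigma$ be the empirical means and standard deviations of the first $\lambda^6$ observations. If a component of $\tilde\sigma$ is zero, put $G(x)=0$.

**(b) Cycle.** Place the other $w$ observations on the cycle $\mathbb Z/w\mathbb Z$ in the order $1,3,5,\dots,6,4,2$. Neighbours on the cycle are then at most two time units apart. For the observation in position $i$, let
$$U_i=\frac{R_i-\tilde m}{\tilde\sigma},\qquad Y_i=(U_i,U_i^2-1),\qquad \Psi_i(\eta)=\psi\big(x;\zeta(U_i,\eta),S_i\big).$$

**(c) Symmetric blocks.** Let $\ell_k=L$ for $k\le5$ and $\ell_k=\lambda^4$ for $k\ge6$. For $1\le j\le k\le\lambda$, let $\overline Y_{ikj}$ be the mean of the $2\ell_k$ vectors $Y_{i\pm l}$ with $(j-1)\ell_k<l\le j\ell_k$. Since $2k\ell_k<w$, these $k$ blocks are disjoint and do not contain $i$.

**(d) Correction.** Draw independent uniform signs $\omega_{ikj}$ and let $W_{ik}=\sum_{j\le k}\omega_{ikj}\overline Y_{ikj}$. Put $T_{i0}=\Psi_i(0)$ and
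$$T_{ik}=\frac{\omega_{ik1}\cdots\omega_{ikk}}{(k!)^2}\,D^k\Psi_i(0)[W_{ik},\dots,W_{ik}],\qquad G^\circ(x)=\frac1w\sum_i\sum_{k=0}^{\lambda}T_{ik}. \tag{3}$$
Then $G(x)$ is the projection of $G^\circ(x)$ on the ball of centre $0$ and radius $\lambda^9$. This is gradient clipping [12].

The terms $T_{i0}$ give the ordinary gradient with online standardized data, and the other terms correct its bias. Let $\Pi$ be the projection on $K$ and $G_n$ the estimate from the $n$-th batch. Starting from a fixed $X_1\in K$, define
$$X_{n+1}=\Pi\big(X_n-a_nG_n(X_n)\big),\qquad \overline X_n=\frac1n\sum_{j=1}^nX_j. \tag{4}$$

The level is chosen by a version of Lepski's method [8]. For each $\lambda\ge2$, start a process (4) after observation $2^\lambda$, with
$$L=1,\qquad a_n=\frac1{\mu(n+n_0)},\qquad n_0=\lceil p/\mu\rceil.$$
Let $\theta_N^\lambda$ be its current iterate after observation $N\ge8$. Put $\Lambda_N=\lfloor\log_2N\rfloor-1$ and $\kappa=C_*/\mu$, where $C_*$ is the constant of Lemma A.3. Let $\hat\lambda$ be the smallest $\lambda\in\{2,\dots,\Lambda_N-1\}$ such that
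$$\|\theta_N^{\lambda+1}-\theta_N^\lambda\|>4\kappa e^{-\lambda},$$
with $\hat\lambda=\Lambda_N$ if there is none. The estimator is $\hat\theta_N=\theta_N^{\hat\lambda}$. It uses no information on the drift or on the horizon.

**Theorem 2.1.** *Under H1 and H2, for every drift, every $N\ge8$ and every integer $\lambda\ge2$,*
$$E\|\hat\theta_N-\theta\|\le C\Big(N^{-1/2}+Q_N+e^{-\lambda}+\lambda^{15}\frac{J_N(\lambda)}N\Big). \tag{5}$$
*Moreover:*

*(i) If $d_t\le\delta$ for all $t<N$, then $E\|\hat\theta_N-\theta\|\le C(N^{-1/2}+\delta^2)$.*

*(ii) For every drift, $E\|\hat\theta_N-\theta\|\le C\big(N^{-1/2}+Q_N\ln^{33}(e/Q_N)\big)$.*

*(iii) If $Q_N\to0$, then $\hat\theta_N\to\theta$ almost surely.*

Next, let $\theta_N^{\rm off}$ be the constrained logistic fit computed, after the usual offline standardization, from the unobserved sample $(Z_t,S_t)_{t\le N}$, which has no drift. Put $H=\nabla^2F(\theta)$ and
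$$B(x)=E\big[D_\eta\psi(x;\zeta(Z,\eta),S)|_{\eta=0}\big],$$
$$\varphi(x;z,s)=\psi(x;z,s)-\nabla F(x)+B(x)(z,z^2-1).$$

**Theorem 2.2.** *Assume H1 and H2, with $\theta$ in the interior of $K$. Let $\lambda_N=\lceil\ln N\rceil$. Suppose that $Q_N=o(N^{-1/2})$ and that $J_N(\lambda_N)=O(N^b)$ for some $b<1/2$. Choose $L_N<\lambda_N$ tending to infinity so slowly that $L_N^2Q_N=o(N^{-1/2})$.*

*Run (4) with parameters $(\lambda_N,L_N)$ on the $n$ complete batches among the first $N$ observations, with the piecewise constant step-size*
$$a_j=a\,(1+\lfloor j/\tau\rfloor)^{-\alpha},\qquad 0<a\le1/p,\quad \tau\ge1,\quad 1/2<\alpha<1.$$
*Then $\overline X_n-\theta_N^{\rm off}=o_P(N^{-1/2})$ and*
$$\sqrt N(\overline X_n-\theta)\ \Rightarrow\ \mathcal N\big(0,\ H^{-1}\operatorname{Cov}(\varphi(\theta;Z,S))H^{-1}\big).$$

The lower bounds below apply to all estimators, streaming or not. A *model* is a law satisfying H1 together with a drift.

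**Theorem 2.3.** *Suppose that $K$ contains the ball of centre $0$ and radius $2$, and that $A$ exceeds a constant depending only on $p$. Let $\delta,q\in(0,1]$.*

*(i) There are two correctly specified logistic models whose parameters differ by at least $\delta^2/10$ and under which the whole observed stream has the same law. One has no drift. The other has an independent random drift with $d_t\le\delta$ for all $t$.*

*(ii) The minimax risk $\inf\sup E\|\hat\theta-\theta\|$ from $N$ observations, over the models with $\sup_td_t\le\delta$, is at least $c(N^{-1/2}+\delta^2)$. This holds even if only correctly specified models are allowed.*

*(iii) Over all models with $Q_N\le q$, the minimax risk is at least $c\big(N^{-1/2}+q\ln(e/q)\big)$.*

Thus the minimax risk for increments at most $\delta$ is of exact order $N^{-1/2}+\delta^2$. The logarithmic factor in Theorem 2.1(ii) cannot be removed entirely. In Theorem 2.1(iii), the hypothesis $Q_N\to0$ cannot be replaced by any positive bound on $\limsup Q_N$.

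### 2.2. Discussion and possible extensions

**A.** Each part of the construction controls one source of bias.

- The expansion of order $\lambda$ reduces the effect of the pilot error to $e^{-\lambda}$.
- The symmetric blocks turn the terms linear in the drift into second differences. Summation by parts on the cycle makes them quadratic, with no boundary terms.
- The first five orders use short blocks, so that they see only local increments.
- The higher orders use long blocks, which permits clipping at a radius polynomial in $\lambda$. Their greater exposure to drift is offset by powers of the pilot error.
- Clipping bounds the effect of a batch that contains a jump.

**B.** The random signs replace mixed derivatives by a single directional derivative. Each $T_{ik}$ is then obtained by power series arithmetic in $O(pk^2)$ operations, the block means being read from cumulative sums. Computing $\hat\theta_N$ takes $O(p\ln^4N)$ amortized operations per observation, apart from one projection per batch, and $O(p\ln^7N)$ stored numbers. The exponents were chosen to keep the proofs short and are not a practical tuning recommendation.

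**C.** The theorems concern the coefficients. A prediction from a new raw observation also requires the current standardization, to which the limit $\delta^{1/3}$ still applies. We do not treat heavy-tailed covariates or a drift that reacts to the observations. The exact power of the logarithm in Theorem 2.1(ii) remains open.

## 3. Application

We apply (5) with $\lambda=\lceil\ln N\rceil$, together with Theorem 2.2, to three types of drift.

### 3.1. Unbounded trends

Suppose that $d_t=O(t^{-\gamma})$ with $\gamma>0$. Then $J_N(\lambda)$ is polylogarithmic and the error is $O(N^{-\min(1/2,2\gamma)})$. For $\gamma>1/4$ the averaged process is equivalent to the offline fit. This covers, for example, means growing like $t^{0.7}$ at a fixed scale, or standard deviations $\exp(\pm t^{0.7})$ about a fixed mean.

### 3.2. Rough paths

Suppose that $m_t$ and $\ln\sigma_t$ are the values at $t/N$ of functions in a fixed ball of the Hölder space of exponent $\gamma\le1$. The drift constructed in Appendix B belongs to this class when $\delta$ is a small multiple of $N^{-\gamma}$. The minimax rate is therefore $N^{-\min(1/2,2\gamma)}$.

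The proof of Theorem 2.2 allows the drift to depend on $N$. In particular, means and log-scales that follow Brownian paths on $[0,1]$ have no first-order cost.

### 3.3. Abrupt changes

Suppose that the standardization is constant except at unknown times, where it changes arbitrarily. If there are $o(N)$ changes among the first $N$ observations, then $\hat\theta_N$ converges almost surely. If there are $O(N^b)$ changes with $b<1/2$, the averaged process is equivalent to the offline fit. No change point has to be located.

## 4. Conclusion

For logistic regression on standardized covariates, a drift of $\delta$ per observation adds an error of order $\delta^2$, and no estimator can do better. A one-pass projected gradient procedure attains this rate adaptively, on any compact convex constraint set. Almost sure convergence requires only that the mean squared increment tend to zero, and the parametric rate holds up to $\delta=N^{-1/4}$.

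## Appendix A. Proof of the convergence theorems

We use the Euclidean norm for vectors and the operator norm for multilinear maps. The variance of a random vector $\xi$ means $E\|\xi-E\xi\|^2$. The first two lemmas are classical.

**Lemma A.1** (Bernstein; see [16, Section 2.8]). *Let $\xi_1,\dots,\xi_n$ be independent centred variables with $Ee^{|\xi_i|/M}\le2$. With absolute constants $c$ and $C$, for $y>0$ and $r\ge2$,*
$$P\Big(\Big|\sum\xi_i\Big|>nMy\Big)\le2e^{-cn\min(y^2,y)},\qquad \Big\|\sum\xi_i\Big\|_{L^r}\le CM(\sqrt{nr}+r).$$

**Lemma A.2** (Robbins–Siegmund [14]). *Let $y_n,b_n,c_n$ be nonnegative integrable variables adapted to $(\mathcal T_n)$. Suppose that $E[y_{n+1}\mid\mathcal T_n]\le y_n+b_n-c_n$ and $\sum b_n<\infty$ almost surely. Then almost surely $(y_n)$ converges and $\sum c_n<\infty$.*

The next lemma is the main estimate. For a given batch, let $V$ be the sum of the $d_t^2$ over the pairs $(t,t+1)$ in the batch. Let $\chi=1$ if one of these $d_t$ exceeds $\lambda^{-9}$, and $\chi=0$ otherwise. Let $\overline\varphi(x)=w^{-1}\sum_i\varphi(x;Z_i,S_i)$, the sum being over the cycle.

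**Lemma A.3.** *There is a constant $C_*=C_*(A,p,K)$ such that, for every batch and every $x\in K$,*
$$G(x)=\nabla F(x)+\overline\varphi(x)+\Xi+\Delta,$$
*where $E\Xi=0$, $E\|\Xi\|^2\le C_*/(Lw)$, and*
$$E\|\Delta\|\le\beta:=C_*\Big(e^{-\lambda}+\frac{L^2V}w+\lambda^9\chi\Big),\qquad \operatorname{Var}G(x)\le v:=C_*\Big(\frac1w+\lambda^{18}\chi\Big).$$
*In particular, $\|EG(x)-\nabla F(x)\|\le\beta$.*

*Proof.* If $\chi=1$, or if $\lambda$ is below any fixed constant, take $\Xi=0$ and use $\|G\|\le\lambda^9$. From now on $\chi=0$ and $\lambda$ is large.

**Part 1. The pilot.** The batch has at most $\lambda^7$ observations, so its increments $d_t$ sum to at most $\lambda^{-2}$. Let $t_0$ be its first index. The vectors $(R_t-m_{t_0})/\sigma_{t_0}$ are independent and uniformly sub-Gaussian. Their means and second moments are within $C\lambda^{-2}$ of $0$ and $1$.

By Lemma A.1, the empirical moments of the pilot have the same property on an event $\mathcal E$, determined by the pilot, with
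$$P(\mathcal E^c)\le Ce^{-c\lambda^2}.$$

In Parts 2 to 5 we condition on a pilot in $\mathcal E$. Let $\eta_i=EY_i$, so that $U_i=\eta_{i,(1)}+\rho(\eta_i)Z_i$. Then
$$\|\eta_i\|\le\varepsilon:=C\lambda^{-2}.$$
Between times $t$ and $t+1$, the vector $\eta$ changes by at most $Cd_t$. Each edge of the cycle spans at most two time increments, and each increment is spanned by two edges. By the Cauchy–Schwarz inequality,
$$\sum_i\|\eta_{i+l}-\eta_i\|^2\le Cl^2V\qquad(l\ge1). \tag{A1}$$

**Part 2. Derivatives.** Define
$$\Phi(\xi,\eta;z,s)=\psi\big(x;\zeta(\xi_{(1)}+\rho(\xi)z,\eta),s\big).$$
Then $\Psi_i(\eta)=\Phi(\eta_i,\eta;Z_i,S_i)$ and
$$\Phi(\eta,\eta;z,s)=\psi(x;z,s). \tag{A2}$$

On a fixed complex ball about $0$, the map $(\xi,\eta)\mapsto\zeta(\xi_{(1)}+\rho(\xi)z,\eta)$ is holomorphic and real at real points. Both it and its derivative are bounded by $C(1+\|z\|)$. Within distance $c/(1+\|z\|)$ of any real point of the ball of half that radius, the argument of $h$ therefore has imaginary part at most $\pi/2$ in absolute value. In this strip $h$ is holomorphic and $|h|\le1$.

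Cauchy's estimate and polarization, which costs a factor $k^k/k!\le e^k$, give at such real points
$$\frac1{k!}\|D^k_{(\xi,\eta)}\Phi\|\le\big(C(1+\|z\|)\big)^{k+1}. \tag{A3}$$

Let $\Gamma_k(\xi)=\frac1{k!}E[D_\eta^k\Phi(\xi,0;Z,S)]$. By H1, $\big\|1+\|Z\|\big\|_{L^r}\le C\sqrt r$. Absorbing powers of $k$ into $C^k$, we obtain
$$\|\Gamma_k(\xi)\|+\|D\Gamma_k(\xi)\|\le(C\sqrt k)^k\qquad(k\ge1,\ \|\xi\|\le\varepsilon). \tag{A4}$$

**Part 3. The bias.** When (3) is averaged over the signs, only the terms in which each block occurs exactly once remain. Their sum is $D^k\Psi_i(0)[\overline Y_{ik1},\dots,\overline Y_{ikk}]/k!$. By independence,
$$ET_{ik}=\Gamma_k(\eta_i)[\eta_i+e_{ik1},\dots,\eta_i+e_{ikk}],$$
where $e_{ikj}$ is the mean of $\frac12(\eta_{i+l}+\eta_{i-l}-2\eta_i)$ over $(j-1)\ell_k<l\le j\ell_k$.

Let $M_k(\eta)$ be the linear map $\Gamma_k(\eta)[\eta,\dots,\eta,\,\cdot\,]$. The vectors $\eta_i$ and $\eta_i+e_{ikj}$ have norm at most $\varepsilon$. Telescoping twice gives
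$$ET_{ik}=\Gamma_k(\eta_i)[\eta_i,\dots,\eta_i]+\sum_{j\le k}M_k(\eta_i)e_{ikj}+r_{ik}, \tag{A5}$$
where $r_{i0}=r_{i1}=0$ and, for $k\ge2$,
$$\|r_{ik}\|\le(C\sqrt k)^k\varepsilon^{k-2}\sum_{j<j'}\|e_{ikj}\|\,\|e_{ikj'}\|.$$

The first terms of (A5), summed over $0\le k\le\lambda$, form the Taylor polynomial at $0$ of $\eta\mapsto E\Phi(\eta_i,\eta;Z,S)$, evaluated at $\eta_i$. By (A2) and (A3), this sum differs from $\nabla F(x)$ by at most $(C\sqrt\lambda)^{\lambda+2}\varepsilon^{\lambda+1}\le e^{-\lambda}$.

For the second terms, summation by parts on the cycle gives
$$\sum_iM_k(\eta_i)(\eta_{i+l}+\eta_{i-l}-2\eta_i)=-\sum_i\big(M_k(\eta_{i+l})-M_k(\eta_i)\big)(\eta_{i+l}-\eta_i).$$
By (A4), $M_k$ is Lipschitz on the ball of radius $\varepsilon$, with constant $(C\sqrt k)^k\varepsilon^{(k-2)_+}$. The right-hand side is therefore controlled by (A1), with $l\le k\ell_k$.

For the third terms, (A1) and Jensen's inequality give $\sum_i\|e_{ikj}\|^2\le C(k\ell_k)^2V$.

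Altogether,
$$\|EG^\circ-\nabla F(x)\|\le e^{-\lambda}+\frac Vw\sum_{k=1}^\lambda(C\sqrt k)^k\varepsilon^{(k-2)_+}\ell_k^2.$$
The terms with $k\le5$ sum to at most $CL^2$. For $k\ge6$ we have $\varepsilon^4\ell_k^2\le C$, so the $k$-th term is at most $Ck^3(C\sqrt\lambda\,\varepsilon)^{k-6}\le Ck^32^{-k}$. Hence
$$\|EG^\circ-\nabla F(x)\|\le e^{-\lambda}+CL^2V/w. \tag{A6}$$

**Part 4. Moments and clipping.** Given the signs, $W_{ik}$ has mean of norm at most $k\varepsilon$. Its centred part is $(2\ell_k)^{-1}$ times a sum of $2k\ell_k$ independent, uniformly sub-exponential vectors. For $r\ge2$, Lemma A.1 gives
$$\|W_{ik}\|_{L^{kr}}\le Ck\big(\varepsilon+\sqrt{r/\ell_k}+r/\ell_k\big).$$
Since $W_{ik}$ is independent of $(Z_i,S_i)$, it follows from (A3) and $k^k\le e^kk!$ that
$$\|T_{ik}\|_{L^r}\le(C\sqrt{kr})^{k+1}\big(\varepsilon+\sqrt{r/\ell_k}+r/\ell_k\big)^k\qquad(k\ge1). \tag{A7}$$
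Also $\|T_{i0}\|_{L^r}\le C\sqrt r$.

Take $r=2\lambda$. The bound (A7) is at most $C\lambda^8$ for $k\le5$, and at most $C\lambda(C\lambda^{-1/2})^k$ for $6\le k\le\lambda$. Thus $\|G^\circ\|_{L^{2\lambda}}\le C\lambda^8$, and
$$E\|G-G^\circ\|\le E\big[\|G^\circ\|1_{\|G^\circ\|>\lambda^9}\big]\le\lambda^9(C/\lambda)^{2\lambda}\le e^{-\lambda}. \tag{A8}$$

**Part 5. The fluctuations.** We show that
$$\operatorname{Var}(G^\circ-\overline\varphi)\le C/(Lw), \tag{A9}$$
treating the orders separately. Note that $\varepsilon^2\le C/L$.

*Order 0.* The differences $T_{i0}-\psi(x;Z_i,S_i)$ are independent and have $L^2$ norm at most $C\varepsilon$. Their average has variance at most $C\varepsilon^2/w$.

*Order 1.* Write $D\Psi_i(0)=B(x)+B_i$, where $\|B_i\|_{L^2}\le C$ and $\|EB_i\|\le C\varepsilon$. With $|i-j|$ denoting the distance on the cycle,
$$\frac1w\sum_iT_{i1}=B(x)\frac1w\sum_iY_i+\frac1{2Lw}\sum_{0<|i-j|\le L}B_iY_j.$$
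Replacing $Y_i$ by $(Z_i,Z_i^2-1)$ in the first sum produces an error of variance at most $C\varepsilon^2/w$.

In the second sum, split each factor into its mean and its centred part. The terms with exactly one centred factor contribute a variance at most $C\varepsilon^2/w$. Two terms with both factors centred are orthogonal unless they have the same unordered pair of indices. These terms therefore contribute at most $C/(Lw)$.

*Orders 2 to 5.* By (A7), $\|T_{ik}\|_{L^2}\le C/L$. Each $T_{ik}$ is independent of all but $CL$ of the $T_{jk}$. The average over $i$ thus has variance at most $C/(Lw)$.

*Orders at least 6.* By (A7), $\sum_{k\ge6}\|T_{ik}\|_{L^2}\le C\sqrt\lambda\sum_{k\ge6}(C\lambda^{-3/2})^k\le C\lambda^{-8}$. This suffices because $Lw\le\lambda^8$.

Up to a constant, the terms retained at orders 0 and 1 form $\overline\varphi$. This proves (A9).

**Part 6. Conclusion.** Remove the conditioning. Put
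$$\Xi=1_{\mathcal E}\big(G^\circ-E[G^\circ\mid\text{pilot}]-\overline\varphi\big),\qquad \Delta=G-\nabla F(x)-\overline\varphi-\Xi.$$
The claims on $\Xi$ follow from (A9). The bound on $\Delta$ follows from (A6) and (A8), since $\mathcal E^c$ contributes at most $C\lambda^9e^{-c\lambda^2}$.

The clipping ball contains $\nabla F(x)$, so $\|G-\nabla F(x)\|\le\|G^\circ-\nabla F(x)\|$. Since $\chi=0$, we have $L^2V/w\le2\lambda^{-16}$. Together with (A6), (A9) and the bound on $P(\mathcal E^c)$, this gives $E\|G-\nabla F(x)\|^2\le C/w$. ∎

Let $\beta_n$ and $v_n$ be the bounds of Lemma A.3 for batch $n$. They are deterministic. Let $\mathcal T_n$ be generated by the earlier batches and their signs.

**Lemma A.4.** *Suppose that $a_n\le1/p$ for all $n$. Define*
$$u_1=\operatorname{diam}K,\qquad u_{n+1}=(1-\mu a_n)u_n+a_n\beta_n,\qquad D_n=(\|X_n-\theta\|-u_n)_+.$$
*Then $D_1=0$ and*
$$E[D_{n+1}^2\mid\mathcal T_n]\le(1-\mu a_n)^2D_n^2+a_n^2v_n. \tag{A10}$$

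*Proof.* Write $G_n=G_n(X_n)$, and put
$$\xi=G_n-E[G_n\mid\mathcal T_n],\qquad y=X_n-\theta-a_n\big(E[G_n\mid\mathcal T_n]-\nabla F(\theta)\big).$$
Since $\theta=\Pi(\theta-a_n\nabla F(\theta))$, we have $\|X_{n+1}-\theta\|\le\|y-a_n\xi\|$. By (2) and Lemma A.3,
$$\|y\|\le(1-\mu a_n)\|X_n-\theta\|+a_n\beta_n\le(1-\mu a_n)D_n+u_{n+1}.$$
The function $f(y)=(\|y\|-u_{n+1})_+^2$ is the squared distance to a ball, so its gradient is 2-Lipschitz. Hence $E[f(y-a_n\xi)\mid\mathcal T_n]\le f(y)+a_n^2v_n$, which gives (A10). ∎

### Proof of Theorem 2.1

**Part 1. A fixed level.** Let $2\le\lambda\le\Lambda_N$, and let $n$ be the number of batches completed by the process of level $\lambda$. It started no later than time $N/2$, so $n+n_0\ge N/(4\lambda^6)$. With the chosen step-size, the recursions of Lemma A.4 telescope:
$$(n+n_0)u_{n+1}=n_0u_1+\frac1\mu\sum_{j\le n}\beta_j,\qquad (n+n_0)^2ED_{n+1}^2\le\frac1{\mu^2}\sum_{j\le n}v_j.$$
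Moreover $\sum_jV_j\le NQ_N$, $\sum_j\chi_j\le J_N(\lambda)$ and $\lambda^6/N\le CN^{-1/2}$. Therefore
$$u_{n+1}\le\kappa e^{-\lambda}+Cr_N(\lambda),\qquad \|D_{n+1}\|_{L^2}\le Cr_N(\lambda), \tag{A11}$$
where $r_N(\lambda)=N^{-1/2}+Q_N+\lambda^{15}J_N(\lambda)/N$. This quantity is nondecreasing in $\lambda$.

**Part 2. The selected level.** Let $\nu$ be the smallest level $\lambda\le\Lambda_N$ with $\|\theta_N^\lambda-\theta\|>2\kappa e^{-\lambda}$, and let $\nu=\Lambda_N+1$ if there is none. If $\nu>2$, the selection rule cannot stop before $\nu-1$. Thus
$$\|\hat\theta_N-\theta\|\le2\kappa e^{-(\nu-1)}+\sum_{\lambda\ge\nu-1}4\kappa e^{-\lambda}\le Ce^{-\nu}. \tag{A12}$$
The final bound also holds for $\nu=2$, because $K$ is bounded.

Fix $\lambda\le\Lambda_N$ and write $r=r_N(\lambda)$. For $2\le k\le\lambda$, (A11) and Markov's inequality give $P(\nu=k)\le\min(1,Cr^2e^{2k})$. Hence
$$E\|\hat\theta_N-\theta\|\le Ce^{-\lambda}+C\sum_{k\ge2}\min(e^{-k},r^2e^k)\le C(e^{-\lambda}+r).$$
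This is (5). For $\lambda>\Lambda_N$, use the bound at $\Lambda_N$ and the inequality $e^{-\Lambda_N}\le CN^{-1/2}$.

**Part 3. Statements (i) and (ii).** If $Q_N=0$, let $\lambda\to\infty$ in (5). Statement (i) is trivial for $\delta>2^{-9}$. Otherwise take $\lambda=\lfloor\delta^{-1/9}\rfloor$, for which $J_N(\lambda)=0$ and $e^{-\lambda}\le C\delta^2$.

For (ii), use $J_N(\lambda)\le\lambda^{18}NQ_N$ and take $\lambda=1+\lceil\ln(e/Q_N)\rceil$.

**Part 4. Statement (iii).** Fix a level $\lambda$. Then $(v_n)$ is bounded, $\sum a_n^2<\infty$ and $\sum a_n=\infty$. By (A10) and Lemma A.2, almost surely $(D_n^2)$ converges and $\sum a_nD_n^2<\infty$. Hence $D_n\to0$.

If $Q_N\to0$, then $r_N(\lambda)\to0$, so (A11) gives $\limsup_N\|\theta_N^\lambda-\theta\|\le\kappa e^{-\lambda}$ almost surely. Since this holds for every level, $\nu\to\infty$ almost surely, and (A12) concludes the proof. ∎

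### Proof of Theorem 2.2

Constants may now also depend on the step-size parameters and on the distance $r_0$ from $\theta$ to the boundary of $K$. Put $s_N=n/\sqrt N$. Since $L_N\to\infty$, we have $nw/N\to1$, and $s_N=N^{1/2-o(1)}$. The hypotheses give
$$\mathcal B:=1+\sum_{j\le n}\beta_j\le C\big(1+L^2NQ_N/w+\lambda^9J_N(\lambda)\big)=o(s_N).$$

**Part 1. The iterates.** Let $\pi_{ij}=\prod_{l=i+1}^j(1-\mu a_l)$, so that $\pi_{ij}\le e^{-\mu(j-i)a_j}$. Separating the cases $i\ge j/2$ and $i<j/2$ gives
$$a_i\pi_{ij}\le Ca_j,\qquad a_i\sum_{j\ge i}\pi_{ij}\le C,\qquad \sum_{i\le j}a_i^2\pi_{ij}\le Ca_j.$$
By Lemma A.4,
$$u_{n+1}\le Ca_n\mathcal B,\qquad \sum_{j\le n}u_j\le C\mathcal B,\qquad ED_j^2\le C\lambda^{18}a_j. \tag{A13}$$
As $K$ is bounded, $\|X_j-\theta\|^2\le Cu_j+2D_j^2$. Since $\alpha>1/2$,
$$\sum_{j\le n}E\|X_j-\theta\|^2\le C(\mathcal B+\lambda^{18}n^{1-\alpha})=o(s_N). \tag{A14}$$

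**Part 2. Averaging.** We linearize as in [13]. Write $X_{j+1}=X_j-a_jG_j+a_jP_j$, where $\|P_j\|\le\|G_j\|$. Then
$$H(X_j-\theta)=\frac{X_j-X_{j+1}}{a_j}+P_j-\big[\nabla F(X_j)-H(X_j-\theta)\big]-\big[G_j-\nabla F(X_j)\big].$$
We show that each of the first three terms has a sum over $j\le n$ that is $o_P(s_N)$.

The increments of $1/a_j$ are nonnegative and bounded. By summation by parts and (A13), the first sum has expected norm at most $C(\mathcal B+\lambda^9n^{\alpha/2})$. This is $o(s_N)$ because $\alpha<1$.

The vector $P_j$ vanishes unless $\|X_j-\theta\|\ge r_0/2$ or $a_j\lambda^9\ge r_0/2$. The latter holds for only polylogarithmically many $j$. Also $E[\|G_j\|\mid\mathcal T_j]\le C(1+\beta_j)$ by Lemma A.3. Markov's inequality and (A14) give $\sum_jE\|P_j\|=o(s_N)$.

The third term is at most $C\|X_j-\theta\|^2$, because $\nabla F(\theta)=0$ and $F$ has bounded third derivatives. It is covered by (A14).

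**Part 3. The leading term.** Expand the fourth term by Lemma A.3. The remainders satisfy $\sum_jE\|\Delta_j\|\le\mathcal B$. The variables $\Xi_j$ and $\overline\varphi_j(X_j)-\overline\varphi_j(\theta)$ are martingale differences, and $x\mapsto\varphi(x;Z,S)$ is Lipschitz in $L^2$. Their sums therefore have second moments at most
$$\frac{Cn}{Lw}\qquad\text{and}\qquad\frac Cw\sum_{j\le n}E\|X_j-\theta\|^2,$$
respectively. Both are $o(n/w)=o(s_N^2)$.

Only $o(N)$ observations lie in the pilots or in the last incomplete batch, and their indices are deterministic. Consequently
$$\overline X_n-\theta=-H^{-1}\frac1N\sum_{t\le N}\varphi(\theta;Z_t,S_t)+o_P(N^{-1/2}). \tag{A15}$$
The central limit theorem gives the limit law.

Finally, offline standardization replaces $Z_t$ by $\zeta(Z_t,\hat\eta)$, where $\hat\eta=N^{-1}\sum_{t\le N}(Z_t,Z_t^2-1)=O_P(N^{-1/2})$. By the uniform law of large numbers on $K$, the estimator $\theta_N^{\rm off}$ is consistent. With probability tending to one, it thus solves $\sum_t\psi(x;\zeta(Z_t,\hat\eta),S_t)=0$. Expanding this equation in $(x,\eta)$ about $(\theta,0)$, as for any two-step estimator [11, Section 6], shows that $\theta_N^{\rm off}$ also satisfies (A15). ∎

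## Appendix B. Proof of the lower bounds

We prove Theorem 2.3, describing only the first covariate. The others are independent standard Gaussian variables, independent of everything else and without drift. Their coefficients are zero.

**Part 1. Two models with the same stream.** Let $r=\lceil4/\delta^2\rceil\ge4$ and $b=r^{-3/2}$. For $-r\le j\le r$, let $\epsilon_j$ be independent signs with
$$P(\epsilon_j=\pm1)=\frac{e^{\pm jb}}{2\cosh(jb)}.$$
In particular, $\epsilon_0$ is a uniform sign. Let $S$ be uniform on $\{0,1\}$ and independent of these signs. Put
$$W=\sum_{j=1}^r\epsilon_j\ \text{ if }S=1,\qquad W=\sum_{j=-r}^{-1}\epsilon_j\ \text{ if }S=0.$$

Tilting the law of such a sum by $y\mapsto e^{kby}$ shifts the index of every summand by $k$. A shift by $r+1$ sends $\{-r,\dots,-1\}$ to $\{1,\dots,r\}$, and a shift by $r$ sends $\{-r,\dots,0\}$ to $\{0,\dots,r\}$. In both cases the normalizing constant is $1$, because $\cosh$ is even. Hence
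$$P(S=1\mid W)=h\big((r+1)bW\big),\qquad P(S=1\mid W+\epsilon_0)=h\big(rb(W+\epsilon_0)\big).$$

The variable $W$ is centred. Its variance is
$$v=r+\sum_{1\le i\ne j\le r}\tanh(ib)\tanh(jb),$$
which lies in $[r,2r]$ because $\sum_{j\le r}\tanh(jb)\le\sqrt r$. Consider the following two models.

- In the first, $Z=W/\sqrt v$ and $\sigma_t=1$, and the $m_t$ are i.i.d. copies of $\epsilon_0/\sqrt v$. Then $d_t\le2/\sqrt r\le\delta$.
- In the second, $Z=(W+\epsilon_0)/\sqrt{v+1}$, $m_t=0$ and $\sigma_t=\sqrt{(v+1)/v}$.

In both, the observations are i.i.d. copies of $((W+\epsilon_0)/\sqrt v,S)$. Hoeffding's inequality, applied conditionally on $S$, shows that both satisfy H1 with a constant depending only on $p$. Both are correctly specified, with intercept $0$ and slopes
$$\vartheta_1=(r+1)b\sqrt v,\qquad \vartheta_2=rb\sqrt{v+1}.$$
We have $(r+1)/r\le\vartheta_1<2$ and
$$\frac{\vartheta_2}{\vartheta_1}\le\sqrt{\frac r{r+1}}\le1-\frac1{2(r+1)}.$$
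Thus $\vartheta_1-\vartheta_2\ge1/(2r)\ge\delta^2/10$, which proves (i).

**Part 2. Bounded increments.** By (i) and the triangle inequality, every estimator has risk at least $\delta^2/20$ in one of the two models. If this is the first model, the same bound holds for some realization of its drift.

Next take no drift and $Z$ Gaussian, with $S$ independent of $Z$ and $P(S=1)$ equal to either $h(0)$ or $h(N^{-1/2})$. The intercepts differ by $N^{-1/2}$. The Kullback–Leibler divergence between the two samples is $N\ln\cosh(N^{-1/2}/2)\le1/8$. Le Cam's two-point argument gives a risk at least $cN^{-1/2}$. This proves (ii), and also the first term in (iii).

**Part 3. Rare jumps.** The minimax risk is nondecreasing in $q$, so it suffices to treat small $q$. Let $\pi=q/8$ and $M=\sqrt{\ln(1/\pi)}$.

In the first model, $Z$ is a uniform sign, $P(S=1\mid Z)=h(Z)$ and $\sigma_t=1$. The $m_t$ are i.i.d., equal to $\pm M$ with probability $\pi/2$ each and to $0$ otherwise. The slope is $1$. Since $EQ_N\le2\pi$, we have $P(Q_N>q)\le1/4$.

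The observations are i.i.d., so they also come from a second model, without drift, whose standardized covariate is $R/\sqrt{1+\pi M^2}$. This model satisfies H1 uniformly in $q$, because $Ee^{m_t^2}\le2$. By symmetry its intercept is $0$.

Its slope $y$ on the raw scale solves $E[R(h(yR)-S)]=0$. The left-hand side is $O(\pi M)$ at $y=1$, and its derivative is bounded below on $[0,2]$. Hence $y=1+O(\pi M)$. For small $q$, the standardized slope $y\sqrt{1+\pi M^2}$ is therefore $1+g$ with $c\pi M^2\le g<1$.

Consider the event that an estimator of the slope exceeds $1+g/2$. It has the same probability in both models. If this probability is at most $1/2$, the risk in the second model is at least $g/4$. Otherwise, in the first model, its intersection with $\{Q_N\le q\}$ has probability at least $1/4$. The risk is then at least $g/8$ for some deterministic drift with $Q_N\le q$. Since $g\ge cq\ln(e/q)$, this proves (iii). ∎
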